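# Optimal Time Horizons for Hamiltonian Systems with Expensive Control: Bounds under Ergodicity and Exact Asymptotics for Planar and Anosov Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trajectory optimization with free final time for a possibly underactuated Hamiltonian system whose controls are penalized quadratically with a large weight $R$. We assume compact connected energy levels, nondegenerate equilibria and the Lie rank condition. We also assume that the energy is the only first integral in a Sobolev sense, which is true when the levels are ergodic. The optimal cost divided by $\sqrt{2R}$ then lies asymptotically between two integrals over the energy. The lower one uses the best invariant measure on each level. The upper one uses the best among the Liouville measure and the elementary periodic orbits. The two agree for one degree of freedom and for Anosov levels. In these cases we obtain the exact asymptotics of the cost, the limiting control law and, for a constant price of time, the optimal horizon. For Anosov levels, averaging with the Liouville measure can overestimate the horizon by an arbitrarily large factor. Without the assumption on first integrals, the normalized cost need not converge.

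## 1 Introduction

The time horizon of a trajectory optimization problem is usually chosen by hand. Building on Jacobson and Mayne [1], Sun, Theodorou and Tsiotras [2] made it a variable of Differential Dynamic Programming, and further algorithms have followed [3, 4]. These methods improve a given trajectory and horizon. They do not say how long the globally optimal maneuver is. The one example solved analytically in [2] is the double integrator, where $t_f^*=(9R/2)^{1/4}$ for control weight $R$. The cart pole is treated only numerically.

When $R$ is large the control is weak, and the optimal maneuver lasts for many periods of the free motion. Averaging describes this regime when the free motion is periodic [5], and for planar Hamiltonian flows with separatrices [6]. The general theory of singular perturbations [7, 8] needs the long-run behavior available to the fast variables to be independent of their initial state. This fails for a chaotic mechanism with weak actuators. Its fast motion is uncontrolled in the limit, and each energy level carries infinitely many invariant measures.

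In this paper we find the leading term of the optimal cost, and for a constant price of time that of the optimal horizon, when the energy levels are Anosov. These formulas follow from two-sided bounds that need no hyperbolicity. Under assumptions (A1)–(A3) below, motion inside an energy level has negligible cost, even with one actuator and an exact terminal state. The optimal trajectory can therefore select, at each energy, the periodic orbit that absorbs power best. The same theorem gives the swing-up horizon of the cart pole. We do not prove that the two bounds agree for every ergodic system, and we do not verify (A3) for any system with mixed phase space.

Several ingredients have precedents. Slow variables are known to be able to drift along periodic orbits, or other atypical invariant measures, of a hyperbolic fast flow [9, 10]. Selecting the best invariant measure is the subject of ergodic optimization [11, 12]. Our lower bound uses occupational measures as in [7]. Volume growth of reachable sets in incompressible flows was used for fully actuated systems in [13, 14], and hypoelliptic estimates that are uniform in a small parameter were proved for diffusions in [15]. Sobolev first integrals arise as large-drift limits of linear elliptic problems in [16]. To our knowledge, the resulting formulas for the optimal cost and horizon of a chaotic system are new.

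## 2 Problem Formulation and Analysis

Let $M$ be a symplectic manifold of dimension $2n$, and let $f$ be the Hamiltonian vector field of an energy $H$. We consider the problem

$$
V_R(x_0,x_f)=\inf_{t_f\ge0,\;u\in L^2}\int_0^{t_f}\Big(q(x)+\frac R2|u|^2\Big)dt \tag{1}
$$

subject to

$$
\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\qquad x(t_f)=x_f. \tag{2}
$$

Here $Gu=\sum_{i=1}^m u_ig_i$. All data are smooth, and $q\ge q_0>0$. Vector fields act on functions as derivatives. Along (2),

$$
\dot H=P(x)\cdot u,\qquad P=(g_1H,\dots,g_mH).
$$

Integrals over $M$ and volumes $|A|$ refer to the Liouville volume, for which $\operatorname{div}f=0$.

Write $\Sigma_E=H^{-1}(E)$. Fix $a<b$ and an open interval $I\supset[a,b]$, and put $S=H^{-1}([a,b])$ and $N=H^{-1}(I)$. We make three assumptions.

**(A1)** The map $H:N\to I$ is proper, its critical points are nondegenerate, and $\Sigma_E$ is nonempty and connected for $a\le E\le b$.

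**(A2)** The Lie algebra generated by $f,g_1,\dots,g_m$ has full rank at every point of $N$.

**(A3)** If $\varphi\in L^\infty(N)$ satisfies $f\varphi=0$ and $g_i\varphi\in L^2_{\rm loc}$ for all $i$, in the sense of distributions, then near each point where $dH\neq0$ it agrees almost everywhere with a function of $H$.

Assumption (A3) holds in particular if the components of almost every level in $N$ are ergodic for their Liouville measure.

For an invariant probability measure $\mu$ of $f$ on a level $\Sigma_E$, write $\mu(F)=\int F\,d\mu$ and define

$$
\kappa(\mu)=\sqrt{\frac{\mu(q)}{\mu(|P|^2)}}\in(0,\infty].
$$

Let $\ell_E$ be the normalized Liouville measure of a regular level. We identify a nonconstant periodic orbit $\gamma$ with its time average. We call $\gamma$ *elementary* if every eigenvalue of modulus one of its linearized return map within $\Sigma_E$ is algebraically simple. This map is symplectic, so the condition excludes the eigenvalues $\pm1$. Hyperbolic orbits are elementary. Set

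$$
\begin{aligned}
\kappa_-(E)&=\min\{\kappa(\mu):\ \mu\text{ is invariant on }\Sigma_E\},\\
\kappa_+(E)&=\inf\{\kappa(\mu):\ \mu=\ell_E\text{ or }\mu\text{ is an elementary orbit in }\Sigma_E\}.
\end{aligned}
$$

The first function is lower semicontinuous. Elementary orbits persist when $E$ varies, so the infimum over them is upper semicontinuous. Thus both functions are measurable.

Let $x_0,x_f\in S$ have energies $E_0$ and $E_1$. We may assume $E_0\le E_1$, since changing the signs of both $H$ and the symplectic form leaves $f$ unchanged. Put

$$
K_\pm=\int_{E_0}^{E_1}\kappa_\pm(E)\,dE.
$$

**Theorem 1.** *Under (A1)–(A3), $K_+$ is finite and*

$$
K_-\le\liminf_{R\to\infty}\frac{V_R(x_0,x_f)}{\sqrt{2R}}\le\limsup_{R\to\infty}\frac{V_R(x_0,x_f)}{\sqrt{2R}}\le K_+. \tag{3}
$$

*In particular, states of equal energy are joined at cost $o(\sqrt R)$.*

**Theorem 2.** *Assume (A1) and (A2). Assume also one of the following:*

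1. *$n=1$;*
2. *the flow of $f$ on $\Sigma_E$ is Anosov for every $E\in[a,b]$;*
3. *(A3) holds and $K_-=K_+$.*

*Then $V_R(x_0,x_f)/\sqrt{2R}\to K_-$.*

*Moreover, take a sequence $R\to\infty$ and trajectories of cost $V_R(x_0,x_f)+o(\sqrt R)$. Along a subsequence there are invariant measures $\mu_E$ on $\Sigma_E$, with $\kappa(\mu_E)=\kappa_-(E)$ for almost every $E\in[E_0,E_1]$, such that*

$$
\sqrt{\tfrac2R}\int_0^{t_f}F\Big(x,\sqrt{\tfrac R2}\,u\Big)dt\;\longrightarrow\;\int_{E_0}^{E_1}\!\!\int F\big(x,\kappa_-(E)P(x)\big)\,d\mu_E(x)\,\frac{\kappa_-(E)}{\mu_E(q)}\,dE \tag{4}
$$

*for every bounded continuous $F$.*

*Finally, suppose that for almost every $E$ all minimizing measures give $q$ the same mean $\bar q(E)$, as happens when $q$ is constant or $n=1$. Then along the whole sequence*

$$
\frac{t_f}{\sqrt{R/2}}\longrightarrow\int_{E_0}^{E_1}\frac{\kappa_-(E)}{\bar q(E)}\,dE. \tag{5}
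$$

The limiting control in (4) is $u=\sqrt{2/R}\,\kappa_-(H)P$. It has the familiar form of an energy pumping law [17]. The theorem determines its gain and the part of each level on which it is applied.

For the proofs we set $\varepsilon=\sqrt{2/R}\le1$ and $u=\varepsilon w$. The cost in (1) equals $\sqrt{2R}$ times

$$
\mathcal C=\frac\varepsilon2\int_0^{t_f}\big(q+|w|^2\big)\,dt.
$$

From now on "cost" means $\mathcal C$, and $d_\varepsilon=V_R/\sqrt{2R}$. The function $d_\varepsilon$ satisfies the triangle inequality, and every trajectory satisfies

$$
\int_0^{t_f}|u|\,dt\le \mathcal C/\sqrt{q_0}. \tag{6}
$$

The sets $\{d_\varepsilon(x,\cdot)<s\}$ are continuous images of open subsets of $[0,\infty)\times L^2$, so they are Lebesgue measurable.

### 2.1 Derivation of the Lower Bound

**Lemma 1.** *Assume (A1). Let $\varepsilon\to0$ along a sequence, and take trajectories from $x_0$ to $x_f$ whose costs converge to $\mathcal C_0<\infty$. Then $\mathcal C_0\ge K_-$. If $\mathcal C_0=K_-$, then (4) holds along a subsequence, with minimizing measures $\mu_E$.*

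*Proof.* Define measures on $M\times\mathbb R^m$ by
$$\rho_\varepsilon(F)=\varepsilon\int_0^{t_f}F(x,w)\,dt.$$
Their masses and their second moments in $w$ are bounded. Pass to a vague limit $\rho$ on $N\times\mathbb R^m$. The convergence extends to continuous functions with compact support in $x$ and at most linear growth in $w$. Also $\frac12\rho(q+|w|^2)\le\mathcal C_0$.

For $\psi\in C_c^\infty(N)$ we have
$$
\varepsilon\big(\psi(x_f)-\psi(x_0)\big)=\rho_\varepsilon(f\psi)+\varepsilon\rho_\varepsilon\big((Gw)\psi\big).
$$
Hence the $x$-marginal of $\rho$ is invariant under $f$. For $\lambda\in C_c(I)$, integrating $\lambda(H)\dot H$ along the trajectory gives
$$
\rho\big(\lambda(H)P\cdot w\big)=\int_{E_0}^{E_1}\lambda(E)\,dE.
$$

Let $\sigma$ be the image of $\rho$ under $H$. Let $\langle\cdot\rangle_E$ denote the conditional mean given $H=E$, and let $\mu_E$ be the conditional law of $x$. Then $\mu_E$ is invariant for $\sigma$-almost every $E$, and

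$$
\langle P\cdot w\rangle_E\,\sigma(dE)=\mathbf 1_{[E_0,E_1]}\,dE. \tag{7}
$$

Where $\langle P\cdot w\rangle_E>0$, the Cauchy–Schwarz inequality gives

$$
\tfrac12\langle q+|w|^2\rangle_E\ge\sqrt{\langle q\rangle_E\langle|w|^2\rangle_E}\ge\kappa(\mu_E)\langle P\cdot w\rangle_E\ge\kappa_-(E)\langle P\cdot w\rangle_E. \tag{8}
$$

Integrating against $\sigma$ and using (7), we obtain $\mathcal C_0\ge K_-$.

Suppose that equality holds. Since $q>0$, the measure $\sigma$ is concentrated where $\langle P\cdot w\rangle_E>0$, and (8) consists of equalities almost everywhere. Thus $\mu_E$ is minimizing, $w$ is a positive multiple of $P$, and $\langle|w|^2\rangle_E=\langle q\rangle_E$. It follows that $w=\kappa_-(E)P$ and $\langle P\cdot w\rangle_E=\mu_E(q)/\kappa_-(E)$. By (7), $\rho$ is the measure on the right of (4).

The limit $\rho$ carries all of the cost $\mathcal C_0$. Hence the cost incurred outside a large compact subset of $N\times\mathbb R^m$ is eventually small. Since $q\ge q_0$, so is the mass of $\rho_\varepsilon$ there. The convergence therefore holds for all bounded continuous $F$. ∎

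### 2.2 Terminal Conditions

Assumption (A3) concerns almost every state, whereas (2) prescribes two particular states. To pass from one to the other, we show that a small cost already reaches a set whose volume is bounded below independently of $\varepsilon$.

We use two published consequences of (A2). For an integrable function $\psi$, write
$$\|\psi\|_{BV}=\|\psi\|_1+\|f\psi\|+\sum_i\|g_i\psi\|,$$
where the derivatives are measured in total variation.

* **Sobolev and compact embeddings** [18]. For each compact set in $N$ there are $r>1$ and $C$ such that $\|\psi\|_r\le C\|\psi\|_{BV}$ for all $\psi$ supported in that set. A family of such functions that is bounded in $\|\cdot\|_{BV}$ is precompact in $L^1$. The statements on metric balls in [18] give this form by a partition of unity.
* **Krener's theorem** [19]. For every $t>0$, the set reached from a point of $N$ in time at most $t$, by switching among $f,f+\varepsilon g_1,\dots,f+\varepsilon g_m$, has nonempty interior.

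We begin with a weak form of the Hamilton–Jacobi–Bellman inequality.

**Lemma 2.** *Let $s>0$, $\varphi=\min\{d_\varepsilon(x,\cdot),s\}$ and $A=\{\varphi<s\}$. For every smooth $w:N\to\mathbb R^m$,*

$$
(f+\varepsilon Gw)\varphi\le\tfrac\varepsilon2\big(q+|w|^2\big)\mathbf 1_A \tag{9}
$$

*in distributions on $N$. The derivatives $f\varphi$ and $g_i\varphi$ are measures, and for $0\le\chi\in C_c^\infty(I)$,*

$$
\int\chi(H)\Big(\varepsilon^{-1}|f\varphi|+\sum_i|g_i\varphi|\Big)\le\frac{m+2}2\int_A\chi(H)(q+1). \tag{10}
$$

*Proof.* Let $Y_t$ be the local flow of $f+\varepsilon Gw$. For small $t>0$,
$$
\varphi(Y_tz)-\varphi(z)\le\mathbf 1_A(z)\,\frac\varepsilon2\int_0^t\big(q+|w|^2\big)(Y_{t'}z)\,dt'.
$$
For $z\in A$ this is the triangle inequality. For $z\notin A$ it holds because $\varphi\le s=\varphi(z)$. Integrate against a nonnegative test function, divide by $t$ and let $t\to0$. This proves (9).

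Put $\nu=\frac\varepsilon2(q+1)\mathbf 1_A-f\varphi$. Taking $w=\pm e_i$ in (9) gives $\pm\varepsilon g_i\varphi\le\nu$. Hence $\nu$ is a nonnegative measure and $\varepsilon|g_i\varphi|\le\nu$. The field $\chi(H)f$ has compact support and zero divergence, so

$$
\langle f\varphi,\chi(H)\rangle=0. \tag{11}
$$

Therefore $\int\chi(H)\,d\nu=\frac\varepsilon2\int_A\chi(H)(q+1)$. Together with $|f\varphi|\le\nu+\frac\varepsilon2(q+1)\mathbf 1_A$, this gives (10). ∎

Fix $[a',b']\subset I$ with $a'<a$ and $b<b'$, and let $S'=H^{-1}([a',b'])$.

**Lemma 3.** *Assume (A1) and (A2). There are positive constants $c,C_1,\beta,\delta_0$ with the following property. For $x\in S$, $0<\varepsilon\le1$ and $0<\delta\le\delta_0$, each of the sets*
$$\{d_\varepsilon(x,\cdot)<\delta\},\qquad\{d_\varepsilon(\cdot,x)<\delta\}$$
*lies in $S'\cap\{|H-H(x)|\le C_1\delta\}$ and has volume at least $c\delta^\beta$.*

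*Proof.* The inclusion follows from (6), with $C_1=\max_{S'}|P|/\sqrt{q_0}$ and $\delta_0\le1$ small.

Write $A_s=\{d_\varepsilon(x,\cdot)<s\}$ for $s\le\delta_0$. The function $\psi=(s-d_\varepsilon(x,\cdot))_+$ is supported in $S'$. By (10), $\|\psi\|_{BV}\le C|A_s|$. The Sobolev inequality gives
$$
(s-s')\,|A_{s'}|^{1/r}\le C|A_s|\qquad(0<s'<s),
$$
where $C$ does not depend on $x$ or $\varepsilon$.

Put $s_k=\delta(1+2^{-k})/2$ and $v_k=|A_{s_k}|$. Then $v_k\ge c_0\delta2^{-k}v_{k+1}^{1/r}$ for a constant $c_0>0$, so
$$
v_0\ge v_k^{\,r^{-k}}\prod_{j=0}^{k-1}\big(c_0\delta2^{-j}\big)^{r^{-j}}.
$$
Krener's theorem gives $0<|A_{\delta/2}|\le v_k\le|S'|$. Hence the first factor tends to one, and $|A_\delta|\ge c\,\delta^{r/(r-1)}$. For the second set, apply the same argument to $-f,-g_1,\dots,-g_m$. ∎

### 2.3 Limit of the Value Function

**Lemma 4.** *Assume (A1)–(A3). Then $\int_a^b\kappa(\ell_E)\,dE<\infty$. Fix $s>0$ and let $\varphi_\varepsilon=\min\{d_\varepsilon(x_0,\cdot),s\}$. Every sequence $\varepsilon\to0$ has a subsequence along which $\varphi_\varepsilon\to\Theta(H)$ uniformly on $S$. Here $\Theta$ is absolutely continuous on $[a,b]$, and $|\Theta'(E)|\le\kappa(\ell_E)$ almost everywhere.*

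*Proof.* We use two observations. First, $P$ cannot vanish on an open piece of the regular part of a level. Otherwise $f$ and all the $g_i$ would be tangent to that piece, contrary to (A2).

Second, if a level in $S$ contains a local extremum of $H$, then by connectedness it consists of that point alone. By properness, neighboring levels accumulate only at that point. It is therefore a minimum with energy $a$ or a maximum with energy $b$. We call such a level *extremal*.

*Step 1: integrability.* The number $\kappa(\ell_E)^2$ is the ratio of the densities of the images of $q\,dx$ and $|P|^2dx$ under $H$. The numerator is locally integrable. A level that is not extremal contains a point where $P\neq0$, so the denominator is bounded below near its energy.

At an extremum $z$ we have $f(z)=0$, so (A2) gives $g_i(z)\ne0$ for some $i$. In Morse coordinates $\xi$ centered at $z$,
$$P_i=\pm2g_i(z)\cdot\xi+O(|\xi|^2).$$
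Thus $\kappa(\ell_E)=O(|E-H(z)|^{-1/2})$, which is integrable.

*Step 2: compactness.* By (10) and the compact embedding, a subsequence of $\varphi_\varepsilon$ converges in $L^1_{\rm loc}(N)$ to a bounded function $\varphi$ with $f\varphi=0$. Test (9) against $\chi(H)$, use (11), divide by $\varepsilon$ and pass to the limit. For all smooth $w$ we obtain
$$
\sum_i\langle g_i\varphi,\chi(H)w_i\rangle\le\frac12\int\chi(H)\big(q+|w|^2\big).
$$
Hence $g_i\varphi\in L^2_{\rm loc}$. Optimizing over $w$ gives

$$
\int\chi(H)\sum_i|g_i\varphi|^2\le\int\chi(H)\,q. \tag{12}
$$

*Step 3: regular points.* Let $dH(z)\neq0$. By (A3), $\varphi=\Theta_z(H)$ almost everywhere in a coordinate box around $z$ in which $H$ is a coordinate. The slice $H=H(z)$ of the box contains a point where some $P_i\ne0$. Near that point $g_i\varphi=P_i\,\Theta_z'(H)$ in distributions, so $\Theta_z'\in L^2$ near $H(z)$. Thus, away from the critical points, $\varphi$ has a continuous representative that is locally constant on each level.

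*Step 4: saddle points.* Near a saddle $z$, write $H=H(z)+|\xi|^2-|\eta|^2$. For unit vectors $e,e'$, the function $\varphi$ is constant on the ray $\{t(e,e'):t>0\}$ inside the chart. Call its value $F(e,e')$.

Fix a small $t$ and a smaller $h>0$. As $e'$ varies, the points $(\sqrt{t^2+h}\,e,\;te')$ are joined within the level $H(z)+h$ by paths through $\eta=0$. Letting $h\to0$ shows that $F$ does not depend on $e'$. The levels below $H(z)$ show in the same way that it does not depend on $e$.

Every point close to $z$, other than $z$, can be joined within the regular part of its level to a point close to the compact set $\{|\xi|=|\eta|=t\}$. Therefore $\varphi$ extends continuously to $z$, and it is constant near $z$ on the level of $z$.

The levels in $S$ are connected, so $\varphi=\Theta(H)$ on all of them that are not extremal. By Step 3, $\Theta$ is locally absolutely continuous on $(a,b)$. Inequality (12) and the coarea formula give $|\Theta'(E)|\le\kappa(\ell_E)$ almost everywhere. By Step 1, $\Theta$ extends to an absolutely continuous function on $[a,b]$. This also extends $\varphi$ continuously to the extremal levels. Thus $\varphi$, as a function on $N$, is continuous at every point of $S$.

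*Step 5: uniform convergence.* Let $z_\varepsilon\to z$ in $S$. On the set $\{d_\varepsilon(z_\varepsilon,\cdot)<\delta\}$ we have $\varphi_\varepsilon\le\varphi_\varepsilon(z_\varepsilon)+\delta$. Average over this set. Lemma 3 and convergence in $L^1(S')$ give
$$
\liminf_{\varepsilon\to0}\varphi_\varepsilon(z_\varepsilon)\ge\inf\{\varphi(y):|H(y)-H(z)|\le2C_1\delta\}-\delta.
$$
By properness and continuity, the right side tends to $\Theta(H(z))$ as $\delta\to0$. The sets $\{d_\varepsilon(\cdot,z_\varepsilon)<\delta\}$ give the matching bound on the upper limit. Since $S$ is compact, the convergence is uniform. ∎

### 2.4 Motion along Periodic Orbits

The uniform convergence in Lemma 4 allows us to test $\Theta$ on single trajectories. We choose trajectories that stay close to a periodic orbit while their energy changes.

**Lemma 5.** *Let $\gamma\subset\Sigma_{E_*}$ be elementary with $\kappa(\gamma)<\infty$, and let $\lambda=\pm\kappa(\gamma)$. Put $\tau=T_\gamma\,\gamma(q)$, where $T_\gamma$ is the period. For all small $h>0$ and $0<\varepsilon\le h$, some trajectory starting on $\Sigma_{E_*}$ has cost $\tau h+O(h^2+\varepsilon)$ and changes the energy by $\tau h/\lambda+O(h^2+\varepsilon)$.*

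*Proof.* We use the feedback $u=\varepsilon\lambda P(x)$. Take a section transverse to $\gamma$, with coordinates $(E,\xi)$ in which $E=H$. The linearized return map has no eigenvalue one, so $\gamma$ continues to a smooth family of periodic orbits of $f$. We place this family at $\xi=0$. The return map of the closed loop is then
$$
\begin{aligned}
E'&=E+O(\varepsilon),\\
\xi'&=A(E)\xi+\varepsilon B(E)+O(|\xi|^2+\varepsilon^2).
\end{aligned}
$$

The spectrum of $A(E)$ is invariant under $z\mapsto1/\bar z$, so simple eigenvalues on the unit circle remain on it for $E$ near $E_*$. After a linear change of $\xi$, smooth in $E$, we may therefore assume
$$
A=A_-\oplus A_+,\qquad\|A_-(E)\|\le1,\qquad\|A_+(E)^{-1}\|\le1
$$
for $|E-E_*|\le h_0$. The block $A_-$ consists of the stable part and of plane rotations, and $A_+$ is the unstable part.

Substitute $\xi=\varepsilon\big((\mathrm{Id}-A(E))^{-1}B(E)+\eta\big)$. On the set
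$$D=\{|E-E_*|\le h_0,\ |\eta^-|\le1,\ |\eta^+|\le1\}$$
the return map becomes
$$
E'=E+e(E,\eta),\qquad\eta'=A(E)\eta+r(E,\eta).
$$
The functions $e$ and $r$ are continuous and bounded by $C\varepsilon$.

Let $L=\lfloor h/\varepsilon\rfloor$. Given a sequence $(E_k,\eta_k)_{k=0}^L$ in $D$, define a new sequence by
$$
\begin{aligned}
\tilde E_0&=E_*,&\tilde E_{k+1}&=\tilde E_k+e(E_k,\eta_k),\\
\tilde\eta^-_0&=0,&\tilde\eta^-_{k+1}&=A_-(E_k)\tilde\eta^-_k+r^-(E_k,\eta_k),\\
\tilde\eta^+_L&=0,&\tilde\eta^+_k&=A_+(E_k)^{-1}\big(\tilde\eta^+_{k+1}-r^+(E_k,\eta_k)\big).
\end{aligned}
$$
The quantities $|\tilde E_k-E_*|$ and $|\tilde\eta_k^\pm|$ are at most $Ch$. For small $h$ we have thus defined a continuous map of the compact convex set $D^{L+1}$ into itself. By Brouwer's theorem it has a fixed point, which is an orbit of the return map.

Each of the $L$ revolutions of this trajectory is $O(h)$-close to $\gamma$. Recall that $\lambda^2\gamma(|P|^2)=\gamma(q)$. Each revolution therefore costs $\varepsilon(\tau+O(h))$ and changes $H$ by $\varepsilon(\tau/\lambda+O(h))$. Summing over the revolutions proves the lemma. ∎

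*Proof of Theorem 1.* Lemma 1 gives the lower bound, and Lemma 4 gives $K_+<\infty$.

For the upper bound, apply Lemma 4 with $s=K_++1$ to an arbitrary sequence $\varepsilon\to0$. Let $\Theta$ be differentiable at $E_*\in(a,b)$, and let $\gamma\subset\Sigma_{E_*}$ be elementary with $\kappa(\gamma)<\infty$. Along any trajectory, $\varphi_\varepsilon$ increases by at most the cost. Lemma 5 and uniform convergence give
$$
\Theta\big(E_*+\tau h/\lambda+O(h^2)\big)-\Theta(E_*)\le\tau h+O(h^2).
$$
Letting $h\to0$ with both signs of $\lambda$, we obtain $|\Theta'(E_*)|\le\kappa(\gamma)$. Together with Lemma 4, this gives $|\Theta'|\le\kappa_+$ almost everywhere.

Since $\varphi_\varepsilon(x_0)=0$, we have $\Theta(E_0)=0$, and so $\Theta(E_1)\le K_+<s$. The truncation is therefore inactive at $x_f$ for small $\varepsilon$. Along the subsequence, $d_\varepsilon(x_0,x_f)\to\Theta(E_1)\le K_+$. The original sequence was arbitrary, so (3) follows. ∎

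*Proof of Theorem 2.* In case 3, Theorem 1 gives the limit of the cost and Lemma 1 gives (4). Taking $F=1$ gives (5), because its right side does not depend on the subsequence. We now reduce the other two cases to case 3.

If $n=1$, every component of a regular level is one periodic orbit. Thus (A3) holds. For regular $E\in[a,b]$, the only invariant measure on $\Sigma_E$ is $\ell_E$, so $\kappa_-(E)=\kappa_+(E)$.

In case 2, the Anosov property is open, so we may shrink $I$ until all levels in $N$ are connected and Anosov. A smooth volume-preserving Anosov flow on a connected compact manifold is ergodic [20], which gives (A3). Its periodic orbits are hyperbolic, and their measures are weakly dense among the invariant probability measures [21]. Since $\kappa(\mu)^{-2}$ is weakly continuous, $\kappa_-=\kappa_+$. ∎

## 3 Application Results

### 3.1 Harmonic Oscillator

We first compare the formulas with a linear problem. Let $\ddot y+y=u$ and $q=1$, and steer from rest at the origin to a state of energy $E_1>0$. Here $P=\dot y$ and $\kappa_-(E)=E^{-1/2}$, so (5) gives $t_f\sim\sqrt{2RE_1}$.

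Directly, the controllability Gramian is $\frac{t_f}2\mathrm{Id}+O(1)$. For a fixed large horizon, the integral in (1) therefore has minimum $t_f+(2RE_1/t_f)(1+O(1/t_f))$. Minimizing over $t_f$ gives the same answer. The double integrator of [2] has unbounded levels and falls outside (A1).

### 3.2 Cart Pole

Let $m_c$ be the mass of the cart, $m_p$ and $l$ the mass and length of a point pendulum, and $g_0$ the gravitational acceleration. The angle $\theta\in\mathbb R/2\pi\mathbb Z$ is zero in the upright position. As in [2], the terminal constraint involves only $(\theta,\dot\theta)$.

Put $D(\theta)=1-m_p\cos^2\theta/(m_c+m_p)$. Eliminating the acceleration of the cart gives
$$
lD\ddot\theta+\tfrac12lD'\dot\theta^2-g_0\sin\theta=\frac{u\cos\theta}{m_c+m_p}.
$$
This is (2) with $n=1$, momentum $lD\dot\theta$, and
$$
H=\tfrac12lD\dot\theta^2+g_0(1+\cos\theta),\qquad P=\frac{\dot\theta\cos\theta}{m_c+m_p}.
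$$

Assumption (A1) holds with $[a,b]=[0,2g_0]$. The fields $g_1$ and $[f,g_1]$ are independent where $\cos\theta\neq0$, and every orbit of $f$ meets that set. For analytic fields the Lie rank is constant along orbits [19], so (A2) holds.

Take a constant running cost $q$, and let
$$
v_E(\theta)=\sqrt{\frac{2\big(E-g_0(1+\cos\theta)\big)}{lD(\theta)}}.
$$
By (5), the optimal horizon from the hanging equilibrium to the upright one satisfies
$$
t_f\sim(m_c+m_p)\sqrt{\frac R{2q}}\int_0^{2g_0}\left(\frac{\int v_E^{-1}\,d\theta}{\int v_E\cos^2\theta\,d\theta}\right)^{1/2}dE.
$$
The inner integrals run over the angles at which $g_0(1+\cos\theta)<E$. This is the value that classical averaging suggests. Theorem 2 justifies it although both endpoints are equilibria and the target lies on the separatrix.

### 3.3 Chaotic Linkages

On an Anosov level, the Liouville average gives the correct value only in a degenerate case.

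**Proposition 1.** *If the compact connected level $\Sigma_E$ is Anosov, then $\kappa_-(E)<\kappa(\ell_E)$ unless all invariant measures on $\Sigma_E$ have the same value of $\kappa$.*

*Proof.* We may assume $\kappa_-(E)<\infty$. The smooth function $F=q-\kappa_-(E)^2|P|^2$ has nonnegative mean for every invariant measure. Let $\Phi_t$ be the flow. The sub-action theorem for transitive Anosov flows [22] gives a continuous $W$ such that
$$
\int_0^1F\circ\Phi_t\,dt\ge W\circ\Phi_1-W.
$$
If $\ell_E$ is minimizing, both sides have zero mean for $\ell_E$. This measure has full support, so the two sides are equal everywhere. Then $\mu(F)=0$ for every invariant $\mu$. ∎

Consider now a frictionless mechanism without potential, whose configuration space is closed and connected and whose kinetic metric has an Anosov geodesic flow. Every negatively curved metric is an example, and so is the triple linkage for suitable parameters [23].

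Let the generalized force be $\sum_iu_i\alpha_i$, where the $\alpha_i$ are one-forms, and assume (A2). This holds, for instance, if the $\alpha_i$ span every cotangent space. Take $q=1$ and define
$$
m_*=\sup_\gamma\frac1{\operatorname{length}(\gamma)}\int_\gamma\sum_i\alpha_i(\dot\gamma)^2\,ds,
$$
where $\gamma$ ranges over the closed geodesics of unit speed. By scaling, $\kappa_-(E)=(2Em_*)^{-1/2}$. For any two states with distinct nonzero speeds $v_0$ and $v_f$, Theorem 2 gives

$$
t_f\sim|v_f-v_0|\sqrt{\frac R{2m_*}}. \tag{13}
$$

The initial and final configurations and directions do not affect the leading term.

Liouville averaging would replace $m_*$ by the mean of $\sum_i\alpha_i(v)^2$ over all unit vectors $v$. The error can be arbitrarily large. Choose the forms so that $\sum_i\alpha_i(v)^2=\omega|v|^2$, where $0<\omega\le1$ is a smooth function of the configuration. This is achieved by multiplying the coordinate differentials of an isometric embedding by $\sqrt\omega$. Let $\omega$ equal one on a closed geodesic and have a small mean $\bar\omega$. Then $m_*=1$, and Liouville averaging overestimates the horizon by the factor $\bar\omega^{-1/2}$.

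### 3.4 A System without a Limit

One might expect that without (A3) the normalized cost still converges, to a distance that involves further first integrals. This is false.

**Proposition 2.** *There are a smooth system with $n=2$ and $q=1$, satisfying (A1) and (A2), and states $x_0,x_f\in S$ for which*
$$
\liminf_{R\to\infty}\frac{V_R(x_0,x_f)}{\sqrt{2R}}\le\frac12,\qquad\limsup_{R\to\infty}\frac{V_R(x_0,x_f)}{\sqrt{2R}}\ge\frac35.
$$

*Proof.* Take coordinates $(\theta,y,\zeta,z)\in(\mathbb R/2\pi\mathbb Z)^3\times\mathbb R$. Let $f=(H_y,-H_\theta,H_z,-H_\zeta)$, let $G$ be the identity, and set $x_0=(0,0,0,0)$ and $x_f=(0,1,0,0)$.

Choose a smooth $2\pi$-periodic function $Y$ with $|Y'|\le1$ and $Y(t)=t$ on $[-\frac12,\frac32]$. For $k\ge1$ choose smooth functions $\alpha_k(z),\beta_k(z)\in[0,1]$ supported in $(2^{-k-1},2^{-k})$. We require that $\beta_k=1$ on the support of $\alpha_k$, and that $\alpha_k(z_k)=1$ at some point $z_k$. Choose integers $L_k\ge k$ with $L_k^2\ge4(1+\max|\alpha_k'|^2)$. Define
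$$
\psi_k=\theta-L_ky,\qquad y_k=y+\frac{\alpha_k(z)}{L_k}\sin\psi_k,\qquad H=z+\sum_ks_k\beta_k(z)Y(y_k).
$$

The numbers $s_k>0$ will be chosen inductively. We take them so small that $H$ is smooth, $|H_z-1|\le\frac12$, and $\varepsilon_k=s_k/L_k$ decreases to zero. The levels of $H$ are then graphs over the three-torus, and (A1) and (A2) hold.

*Scales of low cost.* Let $\varepsilon=\varepsilon_k$ with $k$ large. Starting from $x_0$, raise $z$ to $z_k$ at speed $\varepsilon$. This costs $z_k$, and it changes $y$ by at most $z_k$, since $|H_\theta|\le\varepsilon_k$ on the way.

At $z=z_k$ and for $y_k\in[-\frac12,\frac32]$, a control $u_2$ acting on $y$ gives
$$
\dot y=-\varepsilon_k\cos\psi_k+u_2,\qquad\dot\psi_k=s_k-L_ku_2.
$$
Wait with zero control until $\psi_k=\pi$. The cost and the change in $y$ are $O(1/L_k)$. The same two steps, run backward from $x_f$, lead to a state with $z=z_k$, $\psi_k=\pi$ and $y=1+o(1)$.

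The control $u_2=\varepsilon$ keeps $\psi_k=\pi$ and gives $\dot y=2\varepsilon$. It joins these two states in the variables $(\theta,y,z)$ at cost $\frac12+o(1)$. No equation depends on $\zeta$, and $\zeta$ is corrected at the end by waiting for at most $2\pi$ at $z=0$. Hence $d_{\varepsilon_k}(x_0,x_f)\le\frac12+o(1)$.

*Scales of high cost.* Consider first the system in which only the terms $j\le k$ of the sum defining $H$ are kept. It conserves $z$ and
$$\hat y=y+\sum_{j\le k}L_j^{-1}\alpha_j(z)\sin\psi_j.$$
Put $\Lambda=Y(\hat y)$. Where $\alpha_j>0$ we have $\dot\psi_j=s_jY'(\hat y)$ and
$$
|\nabla\Lambda|^2\le Y'(\hat y)^2\big((1-\alpha_j\cos\psi_j)^2+\tfrac14\big).
$$
On such an orbit, either $\nabla\Lambda=0$ or $\psi_j$ rotates uniformly. Where all $\alpha_j$ vanish, $|\nabla\Lambda|\le1$. Thus every invariant probability measure gives $|\nabla\Lambda|^2$ a mean of at most $7/4$.

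Trajectories of bounded cost stay in a compact set, by (6). Let $\rho$ be a limit of their occupational measures as $\varepsilon\to0$, as in Lemma 1. Then
$$
1=\Lambda(x_f)-\Lambda(x_0)=\rho(\nabla\Lambda\cdot w)\le\sqrt{\tfrac74\,\rho(1)\,\rho(|w|^2)}\le\frac{\sqrt7}2\cdot\frac12\rho(1+|w|^2).
$$
Since $2/\sqrt7>0.7$, there is $\tilde\varepsilon_k\le1/k$ at which the optimal cost of the truncated system is at least $0.7$.

We choose all later $s_j$ so small that together they change $f$ by at most $\tilde\varepsilon_k/10$. Each $s_j$ is subject to only finitely many such restrictions, so the induction can be carried out. At $\varepsilon=\tilde\varepsilon_k$, every trajectory of the full system is then a trajectory of the truncated one, with $w$ changed by at most $0.1$. This multiplies $1+|w|^2$ by at most $1.11$. Hence $d_{\tilde\varepsilon_k}(x_0,x_f)\ge0.7/1.11>3/5$ for the full system. ∎
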